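\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\title{On zero bias domination and sub-Gaussian sums:\\
short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Arenas-Velilla and Joly, which assigns a
sub-Gaussian constant $K^2$ to a sum of dependent random variables whose
directional zero bias transforms are dominated coordinate by coordinate. This
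theorem cannot be proved as stated: it fails already for two summands with
Gaussian marginals. We show that, for every admissible choice of the parameters,
the best constant implied by its hypotheses is $L^2=(\sum_i k_{ii})^2$, where
$k_{ii}$ is the domination constant of the $i$th summand. The statement is thus
true exactly when $K^2\ge L^2$, and in all those cases we prove it with one
differential inequality and H\"older's inequality. We then obtain the constant
$K^2$ for all parameters when the domination is assumed for conditional laws.
Neither proof uses Strassen's theorem. We also give a short proof of the
one-dimensional theorem of the same authors, with a corrected notation for the
left tail.
\end{abstract}

\section{Introduction}

Stein's method starts from the identity $\E[Zf(Z)]=\sigma^2\E[f'(Z)]$, which
singles out the law $N(0,\sigma^2)$ \cite{Stein}. Goldstein and Reinert \cite{GR}
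observed that other laws satisfy the same identity once the variable on the
right-hand side is changed.

\begin{defi}
Let $X$ be centered, with variance $\sigma^2\in(0,\infty)$. Its zero bias
transform $X^*$ is determined in law by
\begin{equation}\label{eq:zb}
\E[Xf(X)]=\sigma^2\E[f'(X^*)],
\end{equation}
where $f$ ranges over the absolutely continuous functions that make both sides
integrable.
\end{defi}

By \cite[Lemma 2.1]{GR}, the transform exists and has density
\begin{equation}\label{eq:density}
p^*(t)=\sigma^{-2}\,\E[X\ind_{X>t}].
\end{equation}
It is clear from \eqref{eq:zb} that $(-X)^*$ has the law of $-X^*$.

We write $X\in\G_+(v)$ if $\E e^{\lambda X}\le e^{\lambda^2v/2}$ for all
$\lambda\ge0$, and $X\in\G_-(v)$ if $-X\in\G_+(v)$. Goldstein and I\c{s}lak
\cite{GI} derived tail bounds for $X$ from a coupling with $X^*\le X+c$.
Arenas-Velilla and Joly \cite{AJ} proposed to use the following order instead of
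a coupling.

\begin{defi}
Call $h:\R\to[0,\infty)$ a test function if it is bounded and nondecreasing. For
$\sigma,k>0$, write $Y\le_{\sigma,k}X$ if $\sigma^2\E h(Y)\le k^2\E h(X)$ for
every test function $h$. The same notation is used for the laws of $Y$ and $X$.
\end{defi}

In \cite{AJ} the order is defined through all positive increasing functions. This
gives the same relation, by monotone convergence in one direction and by adding
$\varepsilon(\pi/2+\arctan)$ to $h$ in the other. The choice $h=1$ shows that the
relation forces $\sigma\le k$.

\paragraph{On sums of dependent variables}
Let $\Delta=(\Delta_1,\dots,\Delta_n)$ have centered coordinates with variances
$\sigma_i^2\in(0,\infty)$, and let $W=\sum_i\Delta_i$. A zero bias transform of
$\Delta$ in direction $i$ is a random vector $\Delta^{*(i)}$ such that
\begin{equation}\label{eq:dir}
\E[\Delta_iF(\Delta)]=\sigma_i^2\,\E[\partial_iF(\Delta^{*(i)})]
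\end{equation}
for all $F$, absolutely continuous in the $i$th variable, that make both sides
integrable. Its $i$th coordinate has the law of $\Delta_i^*$. The hypothesis of
the main theorem of \cite{AJ}, Theorem~5 there, is
\begin{equation}\label{eq:H}
\Delta_j^{*(i)}\le_{\sigma_i,k_{ji}}\Delta_j
\qquad\text{for all }1\le i,j\le n,
\end{equation}
and the stated conclusion is
\begin{equation}\label{eq:K}
W\in\G_+(K^2),\qquad K^2=\sum_{i=1}^n\sigma_i^{2-2n}\prod_{j=1}^nk_{ji}^2 .
\end{equation}
The argument of \cite{AJ}, the only one we know of, uses Strassen's theorem on
partially ordered spaces, a coupling lemma, and $n^2$ successive replacements of
coordinates.

Our aim was to simplify this proof. In full generality that is impossible,
because \emph{\eqref{eq:H} does not imply \eqref{eq:K}}. We prove the following
instead.
\begin{itemize}
\item For given parameters $(\sigma_i,k_{ji})$, the implication holds if and only
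if $K\ge\sum_ik_{ii}$ (Theorem~\ref{teo:sum}). Whenever it holds, its whole proof
consists of the two displays \eqref{eq:ode} and \eqref{eq:holder}.
\item The conclusion \eqref{eq:K} holds for all parameters if \eqref{eq:H} is
replaced by its analogue for conditional laws (Theorem~\ref{teo:cond}).
\end{itemize}
The other principal result of \cite{AJ}, Theorem~4 there, concerns a single
variable. It is correct up to the notation for the left tail, and we reprove it
as Theorem~\ref{teo:real}. No result of \cite{AJ} is used in our proofs.

\paragraph{On earlier work}
The differential inequality \eqref{eq:ode} is that of \cite{GI}, also used in
\cite{AJ}. We only add a truncation, so that exponential moments need not be known
to exist. The H\"older step \eqref{eq:holder} is the classical triangle inequality
for the sub-Gaussian norm \cite{BK}. What appears to be new is that the
off-diagonal conditions in \eqref{eq:H} never improve on it.

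Our counterexample is a mixture of two product laws. Louart and Tan \cite{LT} use
mixtures of this type to show that a tail bound under arbitrary dependence is
asymptotically sharp. Here the two components must also have the same variances.
The directional transforms of such mixtures were described by Fathi, Goldstein,
Reinert and Saumard \cite[Model 2.3]{FGRS}. They also show that the $n$
directional transforms exist if and only if $\E[\Delta_i\mid\Delta_j,\,j\ne i]=0$
for every $i$ \cite[Proposition 5.1]{FGRS}. We treat existence as part of
\eqref{eq:H}, and we check it in the counterexample. Finally, the hypothesis of
Theorem~\ref{teo:cond} is a weighted form of the criterion for multivariate
stochastic order of Veinott \cite{Veinott} and of Kamae, Krengel and O'Brien
\cite{KKO}.

\section{Sub-Gaussian tails from zero bias domination}

\subsection{One real variable}

\begin{teo}\label{teo:real}
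Let $X$ be centered, with variance $\sigma^2\in(0,\infty)$, and let $k>0$.
\begin{enumerate}
\item If $X^*\le_{\sigma,k}X$, then $X\in\G_+(k^2)$. If $-X^*\le_{\sigma,k}-X$,
then $X\in\G_-(k^2)$.
\item If $X$ has a density $p$ and $\log p(x)+x^2/(2k^2)$ is concave, the value
$-\infty$ being allowed, then $\sigma^2p^*\le k^2p$. In particular, both
dominations in part 1 hold.
\end{enumerate}
\end{teo}

In \cite{AJ} the left-tail condition is written $X\le_{k,\sigma}X^*$, and the
proof there treats this as another way of writing $-X^*\le_{\sigma,k}-X$. The two
agree when $k=\sigma$, but in general the second form is needed. Indeed, a
standard Gaussian $X$ satisfies $X\le_{k,1}X^*$ exactly when $k\le1$. With the
first form, $k=1/2$ would contradict part~1 and $k=2$ would contradict part~2.

The inequality in part~2 says that the Stein kernel $\sigma^2p^*/p$ is at most
$k^2$. For smooth densities, Saumard \cite[Section 2]{Saumard} deduces this from
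a covariance identity. In \cite{AJ} the domination is obtained by differentiating
$p$ and applying the FKG inequality. The proof below needs neither tool, and no
smoothness. It compares $p$ with a Gaussian density, as \cite[Proposition 3]{AJ}
does in the tails, and integrates over level sets as in the second mean value
theorem.

\begin{proof}[Proof of Theorem \ref{teo:real}]
1. Fix $R>0$ and put $M(\lambda)=\E e^{\lambda\min(X,R)}$, which is $C^1$ on
$[0,\infty)$ by dominated convergence. For $\lambda\ge0$, the function
$f(x)=e^{\lambda\min(x,R)}$ is a Lipschitz test function and $f'\le\lambda f$
almost everywhere. Hence
\begin{equation}\label{eq:ode}
M'(\lambda)\le\E[Xf(X)]=\sigma^2\E f'(X^*)\le\lambda\sigma^2\E f(X^*)
\le\lambda k^2M(\lambda).
\end{equation}
As $M(0)=1$, this gives $\log M(\lambda)\le\lambda^2k^2/2$. Let $R\to\infty$ and
use monotone convergence. For the left tail, apply the result to $-X$.

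2. Let $\phi_k$ be the $N(0,k^2)$ density, so that $x\phi_k(x)=-k^2\phi_k'(x)$.
The ratio $g=p/\phi_k$ is log-concave, so each set $\{g>s\}$ is an interval. Fix
$t$. The interval $\{g>g(t)\}$ does not contain $t$. Replacing $(X,t)$ by
$(-X,-t)$ if necessary, we may assume that it lies to the left of $t$. Then
$\{g>s\}\cap[t,\infty)$ is empty for $s\ge g(t)$, and is an interval with
endpoints $t$ and $b_s\le\infty$ for $s<g(t)$. By \eqref{eq:density} and Fubini's
theorem,
\[
\sigma^2p^*(t)=\int_t^\infty x\phi_k(x)g(x)\,dx
=\int_0^{g(t)}k^2\bigl(\phi_k(t)-\phi_k(b_s)\bigr)\,ds\le k^2p(t).\qedhere
\]
\end{proof}

\subsection{Concentration of sums under marginal domination}

The next theorem determines which constant follows from \eqref{eq:H}. Recall that
\eqref{eq:H} can hold only if $\sigma_i\le k_{ji}$ for all $i,j$.

\begin{teo}\label{teo:sum}
Fix $n\ge1$ and numbers $0<\sigma_i\le k_{ji}$, $1\le i,j\le n$. Put
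$L=\sum_ik_{ii}$, and consider centered vectors $\Delta$ with variances
$\sigma_1^2,\dots,\sigma_n^2$.
\begin{enumerate}
\item If $\Delta_i^*\le_{\sigma_i,k_{ii}}\Delta_i$ for every $i$, and in
particular if \eqref{eq:H} holds, then $W\in\G_+(L^2)$.
\item For every $0<v<L^2$, there is such a vector which has all $n$ directional
transforms, satisfies \eqref{eq:H}, and has $W\notin\G_+(v)$.
\end{enumerate}
Consequently, for these parameters, \eqref{eq:H} implies \eqref{eq:K} if and only
if $K\ge L$.
\end{teo}

Both cases occur. If $\prod_{j\ne i}(k_{ji}/\sigma_i)^2\ge n$ for all $i$, then
$K^2\ge n\sum_ik_{ii}^2\ge L^2$, and the statement of \cite{AJ} is true. If
$n\ge2$ and $k_{ji}=\sigma_i$ for all $j\ne i$, then $K^2=\sum_ik_{ii}^2<L^2$, and
it is false. When all parameters equal $1$, the stated constant is $n$ and the
correct one is $n^2$.

\begin{proof}[Proof of Theorem \ref{teo:sum}, part 1]
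By Theorem~\ref{teo:real}, $\Delta_i\in\G_+(k_{ii}^2)$. H\"older's inequality with
exponents $L/k_{ii}$ gives, for $\lambda\ge0$,
\begin{equation}\label{eq:holder}
\E e^{\lambda W}\le\prod_{i=1}^n
\Bigl(\E e^{\lambda L\Delta_i/k_{ii}}\Bigr)^{k_{ii}/L}
\le\prod_{i=1}^n\Bigl(e^{\lambda^2L^2/2}\Bigr)^{k_{ii}/L}=e^{\lambda^2L^2/2},
\end{equation}
as required.
\end{proof}

For part~2 we cut the standard Gaussian law $\gamma$, with density $\phi$, into
two pieces that keep its mean and variance. One piece gives substantial weight to
a far tail.

\begin{lem}\label{lem:split}
For every $t>1$ there is a symmetric set $A\supset[t,\infty)$ with
$0<\gamma(A)<1$, such that $\gamma(\cdot\mid A)$ and $\gamma(\cdot\mid A^c)$ both
have mean $0$ and variance $1$, and
\[
\gamma\bigl([t,\infty)\mid A\bigr)\ge\frac1{12t^2}.
\]
\end{lem}

\begin{proof}
The function $x\phi(x)$ has derivative $(1-x^2)\phi(x)$, so it increases on
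$[0,1]$ and decreases afterwards. Choose $a\in(0,1)$ with $a\phi(a)=t\phi(t)$, and
let $A=\{|x|\le a\}\cup\{|x|\ge t\}$. Then
\[
\int_{A^c}(1-x^2)\,d\gamma=2\bigl(t\phi(t)-a\phi(a)\bigr)=0,
\]
and so the integral over $A$ vanishes as well. Together with symmetry, this gives
the means and variances. Mills' inequalities
$t\phi(t)/(1+t^2)\le\gamma([t,\infty))\le\phi(t)/t$ give
\begin{equation}\label{eq:mills}
\gamma([t,\infty))\ge\frac{\phi(t)}{2t},\qquad
\gamma(A)\le2a\phi(0)+\frac{2\phi(t)}t\le(2\sqrt e+2)\,t\phi(t)\le6t\phi(t),
\end{equation}
where we used $\phi(0)\le\sqrt e\,\phi(a)$. Divide the first bound by the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:sum}, part 2]
Take $t>1$ and the set $A$ of Lemma~\ref{lem:split}. Toss a coin that shows heads
with probability $\gamma(A)$. Given the coin, draw $G_1,\dots,G_n$ independently,
from $\gamma(\cdot\mid A)$ on heads and from $\gamma(\cdot\mid A^c)$ on tails.
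Each $G_i$ is then standard Gaussian. Let $B_1,\dots,B_n$ be Bernoulli variables
with means $\sigma_i^2/k_{ii}^2$, independent of each other and of everything
else, and set
\[
\Delta_i=k_{ii}B_iG_i .
\]

\emph{Off-diagonal conditions.} Given either outcome of the coin, the $\Delta_i$
are independent and centered, with variances $\sigma_i^2$. Form $\Delta^{*(i)}$ by
replacing $\Delta_i$ with a conditionally independent draw from the zero bias
transform of its law given the coin. Applying \eqref{eq:zb} given the coin and the
other coordinates, and then averaging, yields \eqref{eq:dir}. So the directional
transforms exist. Since $\Delta_j^{*(i)}=\Delta_j$ and $\sigma_i\le k_{ji}$,
condition \eqref{eq:H} holds for $j\ne i$.

\emph{Diagonal conditions.} Stein's identity gives
$\E[\Delta_if(\Delta_i)]=\sigma_i^2\E f'(k_{ii}G_i)$, so $\Delta_i^*$ has the law
of $k_{ii}G_i$. For a test function $h$ it follows that
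\[
\sigma_i^2\,\E h(\Delta_i^*)=k_{ii}^2\,\E[B_ih(\Delta_i)]\le k_{ii}^2\,\E h(\Delta_i).
\]

\emph{The tail of $W$.} We have $W\ge Lt$ as soon as $B_i=1$ and $G_i\ge t$ for
all $i$. By Lemma~\ref{lem:split} and \eqref{eq:mills},
\[
\Prob(W\ge Lt)\ge\gamma([t,\infty))\,\gamma\bigl([t,\infty)\mid A\bigr)^{n-1}
\prod_{i=1}^n\frac{\sigma_i^2}{k_{ii}^2}\ge c\,t^{1-2n}e^{-t^2/2},
\]
where $c>0$ does not depend on $t$. If $W\in\G_+(v)$, Chernoff's inequality bounds
the same probability by $e^{-L^2t^2/(2v)}$. Since $v<L^2$, this is impossible when
$t$ has been chosen large enough.
\end{proof}

\begin{remark}
The failure of \eqref{eq:K} can be seen without any tail estimate. Take $n=2$, all
parameters equal to $1$, and any $t>1$, so that $K^2=2$. Let $q=\gamma(A)$, and
let $m_1,m_0$ be the moment generating functions of $\gamma(\cdot\mid A)$ and
$\gamma(\cdot\mid A^c)$ at $\lambda$. Since $qm_1+(1-q)m_0=e^{\lambda^2/2}$,
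\[
\E e^{\lambda W}=qm_1^2+(1-q)m_0^2=e^{\lambda^2K^2/2}+q(1-q)(m_1-m_0)^2 .
\]
The last term is positive for $\lambda>2t$, because then
$m_0\le e^{\lambda t}<e^{\lambda^2/2}$.
\end{remark}

\begin{remark}
The argument of \cite{AJ} breaks down in two places. First, Lemma~2 there asserts
that, for $f$ positive and increasing, $X\le_{\sigma,k}Y$ yields a coupling with
$\sigma^2f(X)\le k^2f(Y)$ almost surely. This fails for $X=1$, $Y$ uniform on
$\{0,1\}$, $k^2=2\sigma^2$ and $f(x)=e^x$. Second, coordinates are replaced one at
a time inside a joint expectation, whereas \eqref{eq:H} compares only
one-dimensional marginals. The applications to dependent summands in \cite{AJ}
therefore need separate justification, which we do not undertake here.
\end{remark}

\subsection{Concentration of sums under conditional domination}

The constant $K^2$ is valid once conditional laws are compared. Suppose that the
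directional transforms exist. For $x,y\in\R^{j-1}$, let $P_j(y,\cdot)$ be the
conditional law of $\Delta_j$ given that the first $j-1$ coordinates of $\Delta$
equal $y$. Let $Q^i_j(x,\cdot)$ be the conditional law of $\Delta_j^{*(i)}$ given
that the first $j-1$ coordinates of $\Delta^{*(i)}$ equal $x$. For $j=1$ these are
the marginal laws.

\begin{teo}\label{teo:cond}
Suppose that these conditional laws have regular versions such that, for all
$i,j$,
\begin{equation}\label{eq:Hcond}
Q^i_j(x,\cdot)\le_{\sigma_i,k_{ji}}P_j(y,\cdot)
\qquad\text{whenever $x\le y$ coordinatewise.}
\end{equation}
Then $W$ has variance $\sigma_W^2=\sum_i\sigma_i^2$ and $W^*\le_{\sigma_W,K}W$,
with $K$ as in \eqref{eq:K}. In particular, $W\in\G_+(K^2)$.
\end{teo}

\begin{proof}
Let $W^{(i)}$ be the sum of the coordinates of $\Delta^{*(i)}$. For $f$ with a
bounded continuous derivative, summing \eqref{eq:dir} over $i$ gives
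$\E[Wf(W)]=\sum_i\sigma_i^2\E f'(W^{(i)})$. Thus $\sigma_W^2=\sum_i\sigma_i^2$,
and $W^*$ is the mixture of the $W^{(i)}$ with weights $\sigma_i^2/\sigma_W^2$, as
noted in \cite{FGRS}. It therefore suffices to show, for a fixed $i$ and a fixed
test function $h$, that
\begin{equation}\label{eq:goal}
\E h(W^{(i)})\le r_1\cdots r_n\,\E h(W),\qquad r_j=k_{ji}^2/\sigma_i^2 .
\end{equation}

Put $u_n(x)=v_n(x)=h(x_1+\dots+x_n)$, and integrate out one coordinate at a time:
\[
u_{j-1}(x)=\int u_j(x,s)\,Q^i_j(x,ds),\qquad
v_{j-1}(y)=\int v_j(y,s)\,P_j(y,ds).
\]
We claim that $u_j(x)\le r_{j+1}\cdots r_n\,v_j(y)$ whenever $x\le y$ in $\R^j$.
For $j=n$ this is the monotonicity of $h$. Assume it for some $j\ge1$, and let
$x\le y$ in $\R^{j-1}$. Then $g(s)=\sup_{s'\le s}u_j(x,s')$ is a test function
with $u_j(x,s)\le g(s)\le r_{j+1}\cdots r_n\,v_j(y,s)$. By \eqref{eq:Hcond},
\[
u_{j-1}(x)\le\int g(s)\,Q^i_j(x,ds)\le r_j\int g(s)\,P_j(y,ds)
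\le r_j\cdots r_n\,v_{j-1}(y).
\]
This proves the claim, whose case $j=0$ is \eqref{eq:goal}. The last assertion of
the theorem follows from Theorem~\ref{teo:real}.
\end{proof}

\subsection{Examples for Theorem \ref{teo:cond}}

\paragraph{Example 1. (Independent summands)}
If the $\Delta_j$ are independent, then $\Delta^{*(i)}$ is obtained by replacing
$\Delta_i$ with an independent $\Delta_i^*$. The conditional laws can be taken to
be the marginal laws, and \eqref{eq:Hcond} becomes \eqref{eq:H}. For independent
summands, the statement of \cite{AJ} is therefore true for all parameters.

\paragraph{Example 2. (Perturbations of a Gaussian vector)}
Let $\Delta$ have density $\rho(x)\prod_j\phi(x_j)$, where $\rho$ is even in each
variable and $\sup\rho\le c\inf\rho$. Applying \eqref{eq:density} along the $i$th
coordinate shows that $\Delta^{*(i)}$ exists and has density
$\sigma_i^{-2}\rho_i(x)\prod_j\phi(x_j)$, where
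\[
\rho_i(x)=\frac1{\phi(x_i)}\int_{|x_i|}^\infty
s\phi(s)\,\rho(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_n)\,ds
\]
is an average of values of $\rho$. All the laws $P_j(y,\cdot)$ and
$Q_j^i(x,\cdot)$ thus have densities between $\phi/c$ and $c\phi$. Hence
\eqref{eq:Hcond} holds with $k_{ji}=c\sigma_i$, and
$W\in\G_+\bigl(c^{2n}\sum_i\sigma_i^2\bigr)$. Since $1/c\le\sigma_i^2\le c$, this
constant is of order $n$ when $c\le1+1/n$, whereas the constant $L^2$ of
Theorem~\ref{teo:sum} is of order $n^2$.

\end{document}
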